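# Sharp conditions for the convergence of stochastic approximation algorithms with discontinuous estimating functions

Claude

*Autonomous unpublished manuscript*

We study stochastic approximation (SA) for estimating functions whose mean is the negative gradient of a Lipschitz objective on $\mathbb R^d$, $d\ge2$. We ask how irregular these functions may be if bounded runs are still to approach the stationary points. Boundedness and continuity almost everywhere turn out not to be enough. A Borel set can be allowed to carry the discontinuities in every such problem if and only if it meets each rectifiable curve in length zero. For any other Borel set we construct a problem in which the iterates circle forever along a curve containing no stationary point. This happens with high probability, for small gains of the usual form and from an open set of starting points. When the noise has a bounded density and the ratio of successive gains tends to one, continuity can be dropped: it suffices that the mean lie in the Sobolev space $W^{s,p}_{\rm loc}$ with $sp\ge d-1$. This exponent is sharp, and bounded variation suffices exactly when $d=2$. Convergence holds in the sense of time averages, and in the ordinary sense when the set of stationary values has empty interior.

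*Keywords and Phrases:* stochastic approximation algorithm, discontinuous estimating function, purely unrectifiable set, Sobolev space.

## 1 Introduction

Let $X_1,\dots,X_N$ be a data set, and let a parameter $\theta\in\mathbb R^d$ be estimated from the equations

$$\frac1N\sum_{i=1}^N H(\theta,X_i)=0,\tag{1}$$

whose left side is the negative gradient of an objective function $v$. In robust and nonsmooth estimation $H$ is often discontinuous, which rules out Newton-type iterations. The stochastic approximation (SA) algorithm uses only the values of $H$ and can still be run. One would like to know which discontinuities it tolerates.

The algorithm goes back to Robbins and Monro (1951), and discontinuous dynamics were already treated by Kushner (1981). Zhang and Liang (2008) proposed that it is enough for $H$ to be bounded and continuous almost everywhere. Their theorem, however, concerns runs that stay in a closed set free of discontinuities. For general bounded runs, Benaïm, Hofbauer and Sorin (2005) showed that the iterates track a differential inclusion. Davis *et al.* (2020) and Bolte and Pauwels (2021) deduced convergence from a Sard condition and a chain rule for $v$ along all absolutely continuous curves. See Traoré (2026) and Borkar (2026) for recent work on piecewise smooth objectives, and Borwein and Moors (1998) for the distinction between smoothness almost everywhere and smoothness along curves. On the negative side, Daniilidis and Drusvyatskiy (2020) found subgradient sequences that miss all stationary points, using functions whose gradient is far from continuous almost everywhere. Ríos-Zertuche (2022) found non-convergent sequences for functions that obey the chain rule. These examples involve no noise.

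In this paper we determine the admissible sets of discontinuities exactly. For $d\ge2$ they are the purely unrectifiable sets, so that "almost everywhere" must refer to length along curves and not to Lebesgue measure. Sufficiency follows quickly from the chain-rule approach, and the work lies in the converse. We also prove a convergence theorem that needs no chain rule for $v$. For diffuse noise and slowly varying gains, it is enough that $\nabla v\in W^{s,p}_{\rm loc}$ with $sp\ge d-1$, and no smaller value of $sp$ will do. Without noise the critical value is $d$, so the noise lowers it by exactly one.

The algorithm is described in section 2. Section 3 contains the two convergence theorems, and section 4 the construction showing that they are sharp. The resulting characterizations are collected in section 5. We close with a discussion in section 6.

## 2 A stochastic approximation algorithm and its limit curves

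Let $Z_1,Z_2,\dots$ be independent with law $\mathcal P$, let $H$ be measurable, and put $h(\theta)=\int H(\theta,z)\mathcal P(dz)$. Given $\theta_0$ and gains $\gamma_n>0$, the SA algorithm is

$$\theta_{n+1}=\theta_n+\gamma_nH(\theta_n,Z_{n+1})=\theta_n+\gamma_n\{h(\theta_n)+b_{n+1}\}.\tag{2}$$

Here $b_n$ is a martingale difference sequence for the natural filtration $\mathcal F_n$. Equation (1) corresponds to taking for $\mathcal P$ the empirical distribution of the data. The noise is *additive* if $H(\theta,z)=h(\theta)+z$.

Let $t_n=\sum_{i<n}\gamma_i$ and $\bar\theta(t)=\theta_n$ for $t_n\le t<t_{n+1}$. A *limit curve* is a locally uniform limit $x(\cdot)$ of $\bar\theta(T_k+\cdot)$ for some $T_k\to\infty$. We write $\Xi$ for the event $\{\sup_n\|\theta_n\|<\infty\}$. No restriction is placed on how close the iterates come to the discontinuities.

## 3 New convergence theorems for the SA algorithm

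Let $\partial v$ be the generalized gradient of Clarke (1983), and let $E_*=\{\theta:0\in\partial v(\theta)\}$ be the set of stationary points. Let $\mathcal H^1$ be one-dimensional Hausdorff measure. A set $S$ is *purely unrectifiable* if $\mathcal H^1(S\cap\Gamma)=0$ for every Lipschitz curve $\Gamma$. Sobolev indices always satisfy $0<s\le1\le p<\infty$. We use the following conditions.

**B1.** $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\sup_\theta\int\|H(\theta,z)\|^2\mathcal P(dz)<\infty$.

**B2.** $v$ is Lipschitz, $-h(\theta)\in\partial v(\theta)$ for all $\theta$, and $h=-\nabla v$ almost everywhere.

**B3.** $\gamma_{n+1}/\gamma_n\to1$, and $H(\theta,Z_1)$ has a Lebesgue density bounded by a constant independent of $\theta$.

The density condition in B3 can be arranged for (1) by adding independent Gaussian or uniform noise of any fixed size.

We say that the algorithm *converges* if the following two statements hold almost surely on $\Xi$.

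**C1.** For each $\delta>0$, $\;t_n^{-1}\sum_{i<n}\gamma_i\,1\{d(\theta_i,E_*)\ge\delta\}\to0$. In particular, some limit point is stationary.

**C2.** If $v(E_*)$ has empty interior, then $v(\theta_n)$ converges and $d(\theta_n,E_*)\to0$.

Under B1 and B2, $\sum\gamma_nb_{n+1}$ converges almost surely. Hence, almost surely on $\Xi$, every sequence $T_k\to\infty$ has a subsequence producing a limit curve, and every limit curve is Lipschitz with

$$\dot x(t)\in-\partial v(x(t))\quad\text{for almost every }t\tag{3}$$

(Benaïm, Hofbauer and Sorin, 2005). The next lemma is the usual Lyapunov argument; compare Davis *et al.* (2020) for C2 and Bolte, Pauwels and Ríos-Zertuche (2020) for C1.

LEMMA 1. *Assume B1 and B2. The algorithm converges if, almost surely on $\Xi$, every limit curve satisfies*

$$v(x(t+T))-v(x(t))\le-\|x(t+T)-x(t)\|^2/T,\qquad t\ge0,\ T>0.\tag{4}$$

*Proof.* By (4), $v$ is nonincreasing along limit curves. If $x(0)\notin E_*$, then $x$ is not constant on $[0,1]$ by (3), so $v(x(1))<v(x(0))$. Extracting limit curves, we find for each $\delta$ a random $c>0$ such that

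$$v(\bar\theta(t+1))-v(\bar\theta(t))\le-c\,1\{d(\bar\theta(t),E_*)\ge\delta\}+o(1),\qquad t\to\infty .$$

The integral of the left side over $[0,t_n]$ is bounded, and C1 follows.

For C2, take $a>\liminf v(\theta_n)$ with $a\notin v(E_*)$. Every limit curve with $v(x(0))\le a$ has $v(x(1))<a$. So for large $t$, $v(\bar\theta(t))\le a$ implies $v(\bar\theta(t+1))\le a$ and $\sup_{[t,t+1]}v(\bar\theta)\le a+o(1)$. Thus $\limsup v(\theta_n)\le a$. Since $a$ can be arbitrarily close to the lower limit, $v(\theta_n)$ converges. Every limit curve is then constant by (4), and lies in $E_*$ by (3). □

THEOREM 1. *Assume B1 and B2. If $h$ is continuous at every point outside a purely unrectifiable set $S$, then the algorithm converges.*

*Proof.* We may take $S$ to be the set of discontinuities, which is Borel. Let $x$ be a limit curve. By the area formula, $\int_{x^{-1}(S)}\|\dot x\|\,dt=0$. So $\dot x$ and $(v\circ x)'$ both vanish almost everywhere on $x^{-1}(S)$. For $\theta\notin S$, B2 gives $\partial v(\theta)=\{-h(\theta)\}$, and $v$ is differentiable at $\theta$. In both cases (3) yields $(v\circ x)'=-\|\dot x\|^2$ almost everywhere. The Cauchy–Schwarz inequality gives (4). □

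In the next theorem $h$ may be discontinuous everywhere, and (3) may have solutions that violate (4). We show that the noise prevents the algorithm from following them.

THEOREM 2. *Let $d\ge2$ and assume B1–B3. The algorithm converges in each of the following cases:*

*(a) $v=v_1+v_2$, where $v_1$ is convex or concave (possibly zero) and $\nabla v_2\in W^{s,p}_{\rm loc}$ with $sp\ge d-1$;*

*(b) $d=2$ and $h$ has locally bounded variation.*

We need two lemmas. Fix $Q>0$ and a Lipschitz constant $L$ for $v$. For an open ball $B$, set

$$\operatorname{def}(B)=\inf_f\frac1{|B|}\int_B\|\nabla v-\nabla f\|,$$

where $f$ ranges over the $L$-Lipschitz functions on $B$ that are convex or concave. In case (a), enlarge $L$ so that $v_1(\theta)+\xi\cdot\theta$ is $L$-Lipschitz on $\{\|\theta\|<Q+1\}$ for every average $\xi$ of $\nabla v_2$ over a ball in that set. Call $B$ *$\epsilon$-bad* if its centre has norm at most $Q$, its radius is at most 1, and $\operatorname{def}(B)\ge\epsilon$.

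LEMMA 2. *In either case, for all $\epsilon,\eta>0$ there are $\rho_0>0$ and countably many balls, with diameters summing to at most $\eta$, such that every $\epsilon$-bad ball of radius at most $\rho_0$ lies in one of them.*

*Proof.* Define a finite measure $\mu$ on $\{\|\theta\|<Q+1\}$ as follows. In case (a), put $g=\nabla v_2$ and let $\mu$ have density $\|\nabla g\|^p$ if $s=1$, and density

$$\int_{\|\theta'\|<Q+1}\frac{\|g(\theta)-g(\theta')\|^p}{\|\theta-\theta'\|^{d+sp}}\,d\theta'$$

if $s<1$. In case (b), put $g=\nabla v$, $\mu=|Dg|$ and $s=p=1$. For a ball $B$ of radius $\rho$, the Poincaré inequality gives $\operatorname{def}(B)^p\le C\rho^{sp-d}\mu(B)$. As $d-sp\le1$, every bad ball satisfies $\rho\le C_\epsilon\mu(B)$.

Let $U(\rho_0)$ be the union of the bad balls of radius at most $\rho_0$. By the Vitali covering lemma there are disjoint such balls $B_i$, of radii $\rho_i$, such that each of the others lies in some $5B_i$. Then

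$$\sum_i\rho_i\le C_\epsilon\,\mu(U(\rho_0)).\tag{5}$$

As $\rho_0\downarrow0$, the sets $U(\rho_0)$ decrease to a set $U$, and (5) shows that $\mathcal H^1(U)<\infty$. It remains to prove $\mu(U)=0$, for then the right side of (5) tends to zero. In case (a) this holds because $\mu$ is absolutely continuous and $d\ge2$.

In case (b), $|Dg|$ vanishes on any set of finite length that contains no jump point of $g$ (Ambrosio, Fusco and Pallara, 2000, Proposition 3.92). At a jump point, the rescalings of $g$ converge in $L^1_{\rm loc}$ to the gradient of a Lipschitz function that is affine on each of two half-planes. Such a function is convex or concave. Hence no sufficiently small ball containing the point is bad, and the point is not in $U$. □

LEMMA 3. *For each $\eta>0$ there is $\delta\in(0,1)$, depending only on $\eta$, $L$ and $d$, with the following property. Let $\theta_0,\dots,\theta_m$ satisfy (2), and put $\tau=\sum_{i<m}\gamma_i$ and $B=B(\theta_0,(L+1)\tau)$. Let $f$ be $L$-Lipschitz and convex or concave on $B$, with $\int_B\|\nabla v-\nabla f\|\le\delta|B|$. Suppose that*

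$$\max_{i<m}\gamma_i\le\delta\tau,\qquad\max_{k\le m}\Big\|\sum_{i<k}\gamma_ib_{i+1}\Big\|\le\delta\tau,\qquad\sum_{i<m}\gamma_i\,d(-h(\theta_i),\partial f(\theta_i))\le\delta\tau.\tag{6}$$

*Then*

$$v(\theta_m)-v(\theta_0)\le-\|\theta_m-\theta_0\|^2/\tau+\eta\tau.\tag{7}$$

*Proof.* Otherwise there are counterexamples $(v_k,f_k)$ with $\delta_k\to0$. Rescale them so that $\tau=1$, $\theta_0=0$ and $v_k(0)=f_k(0)=0$. Along a subsequence, the $f_k$ are all convex or all concave and converge uniformly to some $f$. The functions $v_k-f_k$ are uniformly Lipschitz and their gradients tend to zero in $L^1(B)$, so $v_k\to f$ uniformly as well.

By (6), the interpolated paths satisfy $x_k(t)=-\int_0^t\xi_k+o(1)$ uniformly on $[0,1]$, with $\xi_k(t)\in\partial f_k(x_k(t))$. We may assume that $\xi_k\to\xi$ weakly in $L^2$ and $x_k\to x$ uniformly, with $\dot x=-\xi$. The inequality $f_k(\theta)\ge f_k(x_k(t))+\xi_k(t)\cdot(\theta-x_k(t))$, reversed in the concave case, passes to the limit for almost every $t$. Taking $\theta=x(t')$ and letting $t'\to t$ from both sides gives $(f\circ x)'=\xi\cdot\dot x=-\|\dot x\|^2$. So $f(x(1))\le-\|x(1)\|^2$, which contradicts the failure of (7). □

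*Proof of Theorem 2.* It suffices to prove (4) almost surely on $\{\sup\|\theta_n\|\le Q\}$. Fix $\eta>0$ and take $\delta$ from Lemma 3. We choose a large integer $m$ and then a small $\epsilon\le\delta$. Cut the run into blocks of $m$ steps. Block $j$ starts at $x_j=\theta_{jm}$ and has duration $\tau_j=t_{(j+1)m}-t_{jm}$. Put $B_j=B(x_j,(L+1)\tau_j)$. A block with $\|x_j\|\le Q$ is called

- *descending* if it satisfies (7);
- *trapped* if it is not descending, $B_j$ is $\epsilon$-bad, and $x_{j+1}\in B_j$;
- *faulty* otherwise.

We first show that, for large $j$, block $j$ is faulty with conditional probability at most $\eta$ given $\mathcal F_{jm}$. By B3 its gains lie in $[\tau_j/(2m),2\tau_j/m]$, so the first condition in (6) holds if $m$ is large. By the martingale maximal inequality, the second fails with probability at most $C/(\delta^2m)\le\eta/2$. When it holds, the block stays in $B_j$. This settles the case where $B_j$ is bad.

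If $B_j$ is not bad, choose $f$ with $\int_{B_j}\|\nabla v-\nabla f\|\le\epsilon|B_j|$. The choice can be made measurably from a countable dense family. By B3, each iterate $\theta_i$ of the block after the first has conditional density at most $C(m/\tau_j)^d$. Therefore

$$E\big[d(-h(\theta_i),\partial f(\theta_i));\,\theta_i\in B_j\mid\mathcal F_{jm}\big]\le Cm^d\epsilon .$$

The first iterate contributes at most $4L\tau_j/m\le\delta\tau_j/2$ to the last sum in (6). By Markov's inequality, the probability that the second condition holds and the third fails is at most $Cm^d\epsilon/\delta\le\eta/2$. Lemma 3 now gives the claim.

Let $D_j=\|x_{j+1}-x_j\|1\{\text{block }j\text{ is faulty}\}$. By B1, $E[D_j^2\mid\mathcal F_{jm}]\le C\tau_j^2$, and hence $E[D_j\mid\mathcal F_{jm}]\le C\sqrt\eta\,\tau_j$ for large $j$, with $C$ independent of $m$. Since $\sum\tau_j^2<\infty$, the series of the centred $D_j$ converges almost surely. So over any late time window of length $T$, the $D_j$ sum to at most $C\sqrt\eta\,T+o(1)$.

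Trapped blocks may take up most of the time, and we remove them by erasing loops. Take the covering balls of Lemma 2. Let $j_1\le j<j_2$ index the blocks inside a late window of length $T$, and scan them in order. On reaching a trapped block $j$, choose a covering ball containing $B_j$ and jump to the last $j'\le j_2$ for which $x_{j'}$ lies in that ball. Then $j'>j$, and the same ball is never chosen again. The lengths $\|x_{j'}-x_j\|$ of all these jumps therefore sum to at most $\eta$.

Let $\mathcal G$ be the set of descending blocks that were not jumped over. The jumps and the faulty blocks have total length at most $e=\eta+C\sqrt\eta\,T+o(1)$. By (7) and the Cauchy–Schwarz inequality,

$$\begin{aligned}v(x_{j_2})-v(x_{j_1})&\le-\sum_{j\in\mathcal G}\frac{\|x_{j+1}-x_j\|^2}{\tau_j}+\eta T+Le\\&\le-\frac{(\|x_{j_2}-x_{j_1}\|-e)_+^2}{T}+\eta T+Le .\end{aligned}$$

Pass to a limit curve and let $\eta\to0$ along a sequence. This gives (4). □

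## 4 A non-convergence theorem

THEOREM 3. *Let $d\ge2$, and let $S\subset\mathbb R^d$ be a Borel set that is not purely unrectifiable. There are a closed $C^1$ curve $\Gamma$, a nonempty open set $O$, and a coercive $v$ and a bounded $H$ satisfying B2, with the following properties.*

*(i) Each $H(\cdot,z)$ is continuous outside a compact subset of $S\cap\Gamma$.*

*(ii) $v(E_*)$ has measure zero, and $\Gamma\cap E_*=\emptyset$.*

*(iii) For each $D$ there is $C_D$ such that, if $\theta_0\in O$ and $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le D$ for all $n$, then with probability at least $1-C_D\sum\gamma_n^2$ the iterates are bounded and their set of limit points is $\Gamma$.*

*The example can be given in either of two forms:*

*(a) $\mathcal P$ is uniform on a finite set, and each $H(\cdot,z)$ is almost everywhere the gradient of a Lipschitz function;*

*(b) the noise is additive, and $\mathcal P$ is any prescribed law with mean zero, bounded support and a density.*

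*If $S$ is a unit circle and $sp<d-1$ is given, we may also require $h\in W^{s,p}_{\rm loc}$.*

For the gains $\gamma_n=c(n+n_0)^{-a}$, $1/2<a\le1$, the probability in (iii) tends to one as $n_0\to\infty$.

The objective will resemble a closed staircase whose treads all slope downwards, the height being regained on narrow risers. The stairs become finer towards $\Gamma$. On a riser the algorithm is very noisy and is quickly thrown off, so it sees little but the treads. Transport by state-dependent noise is known in physics from Büttiker (1987) and Landauer (1988). Here it has to operate at every scale, without creating stationary points.

*Proof.* **Step 1: coordinates.** Some embedded $C^1$ arc meets $S$ in positive length (Mattila, 1995, Theorem 15.21). Let $(\varrho,\varphi)$ be polar coordinates in the first coordinate plane, and let $\theta^\perp$ collect the remaining coordinates. After a rigid motion, a short piece of the arc, still meeting $S$ in positive length, lies on a closed curve

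$$\Gamma=\{y=0\},\qquad y=(\varrho-1,\theta^\perp)-\beta(\varphi)\in\mathbb R^{d-1},$$

where $\beta$ is $C^1$ and periodic with $\|\beta\|\le1/4$. Choose a compact $K\subset S\cap\Gamma$ of positive length with $K\ne\Gamma$. We identify $K$ with its periodic set of angles, and write $r=\|y\|$.

There is a continuous $a(\varphi)\in\mathbb R^{d-1}$ such that $\nabla\varphi+\sum_ja_j\nabla y_j$ is tangent to $\Gamma$ along $\Gamma$. Put

$$u=\varphi+y\cdot\frac1{2r}\int_{\varphi-r}^{\varphi+r}a,\qquad\sigma=u-y_1 .$$

Direct differentiation shows that $u$ is $C^1$ and that $\nabla u$ equals this tangent vector on $\Gamma$. Thus $(\sigma,y)$, with $\sigma$ taken modulo $2\pi$, are $C^1$ coordinates on a thin tube around $\Gamma$. Off $\Gamma$, the norms of $\nabla\sigma$ and $\nabla r$ are bounded above and away from zero.

Fix $\alpha\in(0,1)$. Let $\omega$ be a concave modulus of continuity for $\nabla u$ and $\nabla y$, up to a constant factor, with $\omega(r)\ge r^\alpha$. Then $|\nabla u\cdot\nabla r|\le C\omega(r)$.

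**Step 2: the staircase.** Let $\psi(\sigma)$ be a constant multiple of $\int_0^\sigma1_K$, normalized so that $\psi(\sigma+2\pi)=\psi(\sigma)+2\pi$. Put $\ell=r^{1+\alpha}$ and $\ell_k=2\pi2^{-k}$. Let $\Psi_k$ be the convolution of $\psi(\ell_k\lfloor\sigma/\ell_k\rfloor)$ with a fixed smooth probability density, rescaled to have support in $[-\ell_k/100,\ell_k/100]$. Take a smooth partition of unity $\chi_k(r)=\chi(\log_2(\ell/\ell_k))$, with $\chi\ge0$ supported in $[-2/3,2/3]$, and set

$$\Psi=\sum_k\chi_k(r)\Psi_k(\sigma),\qquad\tilde\Psi=\sum_k\chi_k(r)\Psi_k(\sigma-\ell_k/20).$$

Both equal $\psi+O(\ell)$, and both are locally constant where $d(\sigma,K)>4\ell$. With subscripts denoting partial derivatives, $\Psi_\sigma,\tilde\Psi_\sigma\in[0,C]$ and $\Psi_r,\tilde\Psi_r=O(r^\alpha)$.

Near any given $r$, at most two levels $k,k+1$ occur. Modulo $\ell_{k+1}$, the function $\Psi_\sigma$ is then supported in $[-0.02,0.02]\ell_{k+1}$, and $\tilde\Psi_\sigma$ in $[0.04,0.12]\ell_{k+1}$. Hence $\Psi_\sigma\tilde\Psi_\sigma=0$.

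Let $q(\sigma)\ge0$ be smooth and periodic with zero set $K$. Scale it so that $|q'|\le1$ and $|q'|\,\|\nabla\sigma\|\le\|\nabla r\|/2$. Define

$$V=\tfrac12\Big(\sqrt{r^2+q^2}-q\Big)+\int_0^r\sqrt\omega,\qquad v_0=-\sigma-y_1+V+\Psi .$$

The function $v_0$ is single-valued, Lipschitz, and $C^1$ off $K$. We have $\sqrt{\omega(r)}\le V_r\le\frac12+\sqrt{\omega(r)}$ and $|V_\sigma|\le|q'|V_r$. Since $\sigma+y_1=u$ and $\omega=o(V_r)$, there are $c_0,C_0>0$ such that, for small $r$,

$$-\nabla r\cdot\nabla v_0\le-12c_0V_r+C_0\Psi_\sigma .\tag{8}$$

**Step 3: the estimating functions.** We use three large constants, chosen in the order $J$, $\Lambda$, $\nu$, with $J$ and $\nu$ integers. The radius of the tube is chosen last.

In form (a), let $\mathcal P$ be uniform on the integers $|j|\le J^2$, and set

$$v=v_0,\qquad w=\Psi-\tilde\Psi,\qquad H(\theta,j)=-\nabla\big(v+\Lambda jJ^{-1}w\big).$$

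In form (b), set $H(\theta,z)=-\nabla v(\theta)+z$, where

$$v=v_0+w,\qquad w=\frac{\Lambda J}{2\pi\nu}\sum_k\chi_k(r)\,\ell_k\Psi_k'(\sigma)\sin\frac{2\pi\nu\sigma}{\ell_k}.$$

On $K$, read $\nabla v$ as the shortest element of $\partial v$, and in form (a) read $\nabla w$ as zero.

In both forms $w_r=O(r^\alpha)$. Let $Y$ be the continuous coordinate vector field $\partial/\partial y_1$. Off $\Gamma$ we have $Y\cdot\nabla v\le-1+\frac12+o(1)$ as $r\to0$. So throughout a thin tube, including $\Gamma$,

$$Y\cdot\xi\le-\tfrac14\quad\text{for all }\xi\in\partial v .\tag{9}$$

The tube therefore contains no stationary point.

To extend $v$, take a $C^\infty$ function on $\mathbb R^d$ that equals $\|\theta\|$ far away and is $C^1$-close to $v$ on an outer shell of the tube. Glue it to $v$ across the shell by a cut-off in $r$, and in form (a) cut off $w$ there too. This creates no stationary point in the shell, so Sard's theorem shows that $v(E_*)$ is null. Properties (i) and (ii) follow.

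**Step 4: the drift in one step.** Let $\kappa:\mathbb R\to[0,1]$ be Lipschitz and 1-periodic, equal to 1 on $[-1/4,1/4]$ and to 0 on $[0.4,0.6]$. Let $\kappa_0:\mathbb R^+\to[0,1]$ be Lipschitz, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put $\zeta=0$ on $\Gamma$, and elsewhere

$$\zeta=\kappa_0\big(d(\sigma,K)/r\big)\sum_k\chi_k(r)\,\kappa(\sigma/\ell_{k+1}).$$

Then $0\le\zeta\le1$ and $\|\nabla\zeta\|\le C/\ell$. The risers of levels $k-1$, $k$ and $k+1$, shifted or not, lie within $0.24\,\ell_{k+1}$ of $\ell_{k+1}\mathbb Z$. Hence, for small $r$,

$$\zeta=1\text{ within distance }c\ell\text{ of every point where }\Psi_\sigma+\tilde\Psi_\sigma>0 .\tag{10}$$

We follow the Markov chain $\hat\theta_n$, $n\ge1$, given by $\hat\theta_n=\theta_n$ in form (a) and $\hat\theta_n=\theta_n-\gamma_{n-1}Z_n$ in form (b). By enlarging $C_D$ we may assume that $\sum\gamma_n^2$ is as small as we wish, and in particular that $\gamma_{n-1}\le2\gamma_n$. Write $\gamma=\gamma_n$, and write $\Delta$ for increments from $\hat\theta_n$ to $\hat\theta_{n+1}$. Functions are evaluated at $\hat\theta_n$ unless stated otherwise, and expectations are conditional on $\hat\theta_n$.

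Put $R_n=(\Lambda\gamma_n)^{1/(1+\alpha)}$. We claim that there is a constant $A$ such that

$$E[\Delta r+A\gamma\Delta\zeta]\le-c_0\gamma r^{\alpha/2}\tag{11}$$

whenever $r$ is small and either $d(\sigma,K)\ge r\ge R_n$, or $d(\sigma,K)<r$ and $R_n\le r\le3R_n$.

In both cases $\gamma\le r^{1+\alpha}$. So the step is $o(r)$, and linearizing $r$ produces an error of order $\gamma\omega(r)=o(\gamma\sqrt{\omega(r)})$. In the first case $\Psi$ is constant and $w=\zeta=0$ throughout the step, and (11) follows from (8).

In the second case $V_r(\theta_n)\ge1/3$ and $\Lambda\gamma\le\ell\le9\Lambda\gamma$. For the rest of this step, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $J,\Lambda,\nu$, provided $r$ is small enough. We verify three facts.

1. $E\Delta r\le\gamma(-3c_0+C_0\Psi_\sigma)$.
2. If $\zeta<1$, then $\Psi_\sigma=0$ and $|\Delta\zeta|\le C/\Lambda$.
3. If $C_0\Psi_\sigma\ge c_0$, then $\zeta(\hat\theta_{n+1})\le2/3$ with probability at least $p_0>0$, where $p_0$ depends only on $J$.

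These imply (11), with $A=3C_0\sup\Psi_\sigma/p_0$ and $\Lambda\ge AC/c_0$. Indeed, if $\zeta<1$ we use fact 2. If $\zeta=1$, then $\Delta\zeta\le0$, and either $C_0\Psi_\sigma<c_0$ or fact 3 gives $AE\Delta\zeta\le-C_0\Psi_\sigma$. In each case the left side of (11) is at most $-2c_0\gamma$.

Fact 2 follows from (10). The point $\theta_n$ is within $C\ell/\Lambda$ of $\hat\theta_n$, so $w_\sigma(\theta_n)=0$ and the step is at most $C\gamma$. For fact 3, choose $k$ with $\chi_k(r)\ge1/2$. It is enough that the new value of $\sigma/\ell_{k+1}$ fall in $[0.4,0.6]$ modulo 1.

*Form (a).* Fact 1 is immediate from (8). Under the hypothesis of fact 3, $w_\sigma=\Psi_\sigma\in[c,C]$. On drawing $j$ we therefore have

$$\Delta\sigma/\ell_{k+1}=-\lambda j/J+O(1/\Lambda),\qquad\lambda=\Lambda\gamma\Psi_\sigma\|\nabla\sigma\|^2/\ell_{k+1}\in[c,C].$$

For large $J$, the numbers $\lambda j/J$ have spacing at most $1/20$ and span more than one period. For large $\Lambda$, at least one $j$ gives the required landing. So we may take $p_0=1/(2J^2+1)$.

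*Form (b).* Let $k',k'+1$ be the levels that occur near $r$, and put $\vartheta=2\pi\nu\sigma(\theta_n)/\ell_{k'}$. Then

$$w_\sigma(\theta_n)=\Lambda J\{a_0\cos\vartheta+a_1\cos2\vartheta+O(1/\nu)\},\qquad a_i=(\chi_{k'+i}\Psi'_{k'+i})(\theta_n).$$

Up to errors that vanish as $r\to0$, the quantity $\sigma(\theta_n)/\ell_{k'}$ is a constant plus $U=\gamma_{n-1}\nabla\sigma\cdot Z_n/\ell_{k'}$, and the $a_i$ are uniformly bounded and uniformly Lipschitz functions of $U$. For fixed $\Lambda$, the possible densities of $U$ lie in a compact subset of $L^1(\mathbb R)$. The Riemann–Lebesgue lemma thus applies uniformly. Taking $\nu$ large and then $r$ small makes $Ew_\sigma(\theta_n)$ arbitrarily small, and makes $\vartheta$ modulo $2\pi$ arbitrarily close to uniform in the weak topology. Since $\Psi_\sigma(\theta_n)=\Psi_\sigma(\hat\theta_n)+O(1/\Lambda)$ and $EZ_n=0$, (8) gives fact 1.

Under the hypothesis of fact 3,

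$$\Delta\sigma/\ell_{k+1}=-J(\lambda_0\cos\vartheta+\lambda_1\cos2\vartheta)+O(J/\Lambda+J/\nu),$$

where $\lambda_0,\lambda_1\ge0$ are determined by $\hat\theta_n$ and $\lambda_0+\lambda_1\in[c,C]$. At every $\vartheta$, one of the first four derivatives of $\lambda_0\cos\vartheta+\lambda_1\cos2\vartheta$ is bounded away from zero. By van der Corput's lemma, for uniform $\vartheta$ the main term becomes equidistributed modulo 1 as $J\to\infty$, uniformly in $\lambda_0,\lambda_1$. Fix $J$ so that each arc of length $1/10$ has probability at least $1/20$. Taking $\Lambda$ and then $\nu$ large gives fact 3 with $p_0=1/30$. This proves (11).

**Step 5: confinement.** From now on constants may depend on $J,\Lambda,\nu$. Fix $\theta^\circ\in\Gamma\setminus K$ and a small $\rho>0$, and let $O=\{\theta:\|\theta-\theta^\circ\|<\rho,\ r(\theta)<\rho\}$. Define

$$\bar R_n=\max\{R_n,(\rho^{1/2}-t_n)_+^2\},\qquad W_n=\frac{r(\hat\theta_n)+A\gamma_n\zeta(\hat\theta_n)}{\bar R_n}.$$

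While $t_n\le\rho^{1/2}$, the chain is within $C\rho^{1/2}$ of $\theta^\circ$, so $d(\sigma,K)\ge r$. Hence (11) applies at every $n$ with $W_n\in[3/2,5/2]$.

The assumption on the gains gives $R_n-R_{n+1}\le D\gamma_nR_n$. So $0\le\bar R_n-\bar R_{n+1}\le3\gamma_n\bar R_n^{1/2}$ when $\gamma_0$ is small. Since $\alpha<1$ and the gains are nonincreasing, (11) yields

$$E\Delta W_n\le-c\gamma_n\bar R_n^{\alpha/2-1}\quad\text{if }W_n\in[3/2,5/2].$$

Also $W_1<3/2$, and $|\Delta W_n|\le C\gamma_n/\bar R_n\le1/4$ as long as $W_n\le5/2$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and note that $\bar R_i^{1+\alpha/2}/\gamma_i\ge R_n^{-\alpha/2}$ for $i\ge n$. It follows that, with $\lambda_n=c'R_n^{-\alpha/2}$ and $c'$ small, $\exp(\lambda_nW_i)$, $i\ge n$, is a supermartingale until $W$ leaves $[3/2,5/2]$.

If $W$ ever exceeds $5/2$, then for some $n$ it starts from $W_n\in[3/2,7/4]$ and leaves $[3/2,5/2]$ at the upper end. By optional stopping, this has probability at most

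$$\sum_n e^{-3\lambda_n/4}\le C\sum_n\gamma_n^2 .$$

Otherwise $r(\theta_n)\le3\bar R_n\to0$, since the assumption on the gains implies $t_n\to\infty$. Every limit curve then lies in $\Gamma$, so $\dot x$ is a multiple of $\nabla u$. As $Y\cdot\nabla u=1$, (3) and (9) show that the multiple is at least $1/4$. The curve therefore runs around all of $\Gamma$, and (iii) follows.

**Step 6: smoothness.** If $S$ is the unit circle, take $\beta=0$, $u=\varphi$, $\omega=r^\alpha$ and $K$ a half circle, with $(1+\alpha)sp<d-1$. Then $h$ is bounded and smooth off $\Gamma$, and $\|\nabla h\|\le C/\ell$ in the tube. For $s<1$ and $\theta$ in the tube, this gives

$$\int\frac{\|h(\theta)-h(\theta')\|^p}{\|\theta-\theta'\|^{d+sp}}\,d\theta'\le C\ell(\theta)^{-sp}.$$

The right side is integrable, because $\int_0^1r^{d-2-(1+\alpha)sp}\,dr<\infty$. For $s=1$ the same integral bounds $\int\|\nabla h\|^p$. In that case $d\ge3$, so almost every line parallel to an axis misses $\Gamma$, and $\nabla h$ is the weak derivative. □

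## 5 Applications

### 5.1 Removable sets

Call a Borel set $S$ *removable* if the algorithm converges whenever B1 and B2 hold, $H$ is bounded, and each $H(\cdot,z)$ is continuous at every point outside $S$. For such $H$, the mean $h$ is continuous outside $S$ by dominated convergence. Theorems 1 and 3 give the following characterization.

COROLLARY 1. *For $d\ge2$, a Borel set is removable if and only if it is purely unrectifiable.*

The answer is the same if we ask only for one stationary limit point, or only for C2, because the example violates both.

Removability is not determined by dimension. A product of $d$ Borel null subsets of $\mathbb R$ is removable, since each coordinate of a Lipschitz curve has zero derivative at almost every time spent in a null set. Such a product can have Hausdorff dimension $d$. On the other hand, for $d\ge2$ a Cantor set of positive length inside a segment is not removable. Under B1 and B2, boundedness and continuity almost everywhere are thus sufficient when $d=1$, by Theorem 1, and in no higher dimension.

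### 5.2 Sobolev estimating functions

Combining Theorem 2 with form (b) of Theorem 3, for noise uniform on a ball, gives the second characterization.

COROLLARY 2. *Let $d\ge2$ and consider the problems satisfying B1–B3. The condition $h\in W^{s,p}_{\rm loc}$ guarantees convergence if and only if $sp\ge d-1$. Locally bounded variation of $h$ guarantees convergence if and only if $d=2$.*

For the last assertion, note that when $d\ge3$ the example may be taken in $W^{1,1}_{\rm loc}$.

### 5.3 The effect of the noise

Without B3 the critical value of $sp$ is $d$. If $sp>d$, then $v$ is $C^1$ by the Sobolev embedding, and Theorem 1 applies. For $sp<d$ we place a small bump at each point of a prescribed sequence, in the spirit of Ríos-Zertuche (2022).

Let $\delta$ be small, and let the gains satisfy B1 with $\sup\gamma_n\le\delta$. Let $\theta_n$ be the point of the first coordinate plane with $\varphi=t_n$ and $\varrho=1+\delta/(1+t_n)$. With $e_\varrho,e_\varphi$ the polar unit vectors, put

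$$m_n=e_\varrho(\theta_n)-(\theta_{n+1}-\theta_n)/\gamma_n=e_\varrho-e_\varphi+O(\delta).$$

Choose disjoint balls $B(\theta_n,\rho_n)$ with $\rho_n\le\delta2^{-n}$, and a smooth $\phi$ supported in the unit ball with $\phi(0)=1$. Near the unit circle define

$$v(\theta)=-\varrho+\sum_n\delta\rho_n\,\phi\Big(\frac{\theta-\theta_n}{\rho_n}\Big)\sin\frac{m_n\cdot(\theta-\theta_n)}{\delta\rho_n},$$

and extend $v$ smoothly to a Lipschitz function on $\mathbb R^d$. Then $\theta_{n+1}=\theta_n-\gamma_n\nabla v(\theta_n)$, so the noise-free algorithm approaches the circle. There is no stationary point there, since $(e_\varrho+e_\varphi)\cdot\nabla v=-1+O(\delta)$ almost everywhere nearby. The gradient of the $n$th bump has $W^{s,p}$ norm $O(\rho_n^{d/p-s})$. Hence $\nabla v\in W^{s,p}_{\rm loc}$ whenever $sp<d$.

For this objective (3) has a periodic non-constant solution, so the chain rule fails. Yet Theorem 2 shows that the algorithm converges under B1–B3, however small the noise is.

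## 6 Discussion

We have given two sharp answers to the question of how irregular an estimating function may be when its mean is the negative gradient of a Lipschitz objective. Both reflect the fact that an iterate can be carried uphill only by irregularities spread along a positive length. Theorem 1 excludes this through the geometry of the discontinuity set. Theorem 2 excludes it because a chain of irregular balls of total length one has too much Sobolev energy when $sp\ge d-1$.

The negative results concern whole classes of problems. A particular objective with a non-removable discontinuity set may still be harmless, as semialgebraic objectives are (Davis *et al.*, 2020). The positive results concern bounded runs and do not assert convergence to a single point. We have not treated unbounded mean functions, such as the scores of exponential power densities with shape below one, or the borderline case $sp=d$ without B3.
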